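\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wl}{\mathsf{wl}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\sml}[1]{\langle #1\rangle}
\newcommand{\ldbl}{\{\!\!\{}
\newcommand{\rdbl}{\}\!\!\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Rational Behaviour: Matching Weisfeiler-Lehman on All Graphs\\ without Schanuel's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether one graph neural network with rational weights can have the
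distinguishing power of the Weisfeiler-Lehman (WL) algorithm on all graphs. For the
sigmoid and tanh activations, generic real weights are known to work, but rational
weights were known to work only under Schanuel's conjecture. We give two
unconditional answers. (i)~One explicit layer, with five tanh units and one more
per input feature, eventually separates any two vertices or graphs that WL
separates. It uses neither the size of the graph nor a global readout, and the
input features may be arbitrary real numbers. (ii)~For sigmoid, tanh, GELU, SiLU and
other standard activations, and for every $T$, one network with integer weights,
global readout and linear units matches $T$ rounds of WL on all graphs with Boolean
features. Its depth depends only on $T$. Without readout and linear units, a number
of iterations logarithmic in the maximum degree suffices. In each case the network
computes very small numbers and uses them in place of generic weights. We also show
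that there are non-polynomial analytic activations for which no rational weights
work at constant depth.
\end{abstract}

\section{Introduction}\label{sec:intro}
A graph neural network (GNN) labels the vertices of a graph by repeatedly combining
the label of each vertex with the sum of the labels of its neighbours. Vertices that
end up with the same label cannot be told apart by anything computed afterwards.
The Weisfeiler-Lehman (WL) algorithm gives an upper bound here: $T$ layers never
separate more vertices than $T$ rounds of WL~\cite{Xu,Morris}.

The first networks attaining this bound depend on the input graph or on its
size~\cite{Xu,Morris}. Geerts, Mazowiecki and P\'erez~\cite{GMP} show that on a
fixed graph layers of the form
$\sigma((\mathbf{A}+p\mathbf{I})\mathbf{L}\mathbf{W}-q\mathbf{J})$ are enough. They
use algebraic weights, so their networks are finite objects, and they end by asking
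whether a single GNN can simulate WL on all graphs. A version of this question opens
the list of problems in Grohe's survey~\cite{Grohe}.

For ReLU and other piecewise polynomial activations, no network of fixed depth
does~\cite{Aamand,KB}. For non-polynomial analytic activations, almost every choice
of \emph{real} weights works~\cite{Amir,Bravo}. That argument discards a null set of
weights for each pair of graphs, and the union of these sets may contain every
rational point. It therefore leaves open whether weights of infinite precision are
needed~\cite{KuL}.

Three results on rational weights are closest to ours. Khalife and Basu~\cite{KB}
use the Lindemann--Weierstrass theorem to simulate two rounds of WL with a sigmoid
unit. Rosenbluth and Grohe~\cite{RG} reach the full power of WL with a recurrent
ReLU network. Their network simulates a Turing machine at every vertex, runs for
polynomially many iterations, and needs the size of the graph or a global readout.
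Kojelis and Lutz~\cite{KL} ask whether constant depth and rational weights suffice.
They prove this for sigmoid, tanh and related activations, \emph{assuming Schanuel's
conjecture}. They also prove a partial converse for $\exp$, $\sinh$ and $\cosh$.

The conjecture enters because one wants iterated exponentials to be linearly
independent over $\Q$. We avoid that problem. A non-zero analytic function may
vanish at a given rational point, but it does not vanish at points sufficiently
close to $0$, other than $0$ itself. Our networks compute such points for
themselves.

\paragraph{Contributions.}
All networks below have rational weights, and no result depends on a conjecture. For
recurrent networks without readout we prove the following
(Theorems~\ref{thm:rec} and~\ref{thm:const}).
\begin{enumerate}[(i)]
\item One explicit layer of $s+5$ tanh units matches WL in the limit, on all graphs
with labels in $\R^s$. It receives no information about the size of the graph. The
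same holds for the sigmoid, with one more unit.
\item For a large class of activations and each $T$, one layer matches $T$ rounds of
WL after $O(\log\Delta)$ iterations, on all graphs with Boolean labels and maximum
degree $\Delta$. A ReLU layer needs $\Omega(\Delta/\log\Delta)$ iterations already
for $T=2$.
\end{enumerate}
For networks of constant depth and Boolean labels we prove the following
(Theorem~\ref{thm:const} and Propositions~\ref{prop:growth} and~\ref{prop:neg}).
\begin{enumerate}[(i),resume]
\item For sigmoid, tanh, GELU, SiLU, Mish, ELU and softplus, one network with
integer weights and $O(T^2)$ layers matches $T$ rounds of WL on all graphs. It uses
global readout and linear units. For GELU, SiLU and softplus the linear units can be
dropped.
\item For activations of exponential growth, such as $\exp$, $\sinh$ and $\cosh$,
no readout is needed, and $2T+3$ layers separate all vertices that $T$ rounds
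separate.
\item For some non-polynomial entire activation, no network simulates even two
rounds. So the theorems of~\cite{Amir,Bravo} do not carry over to rational weights
in full generality.
\end{enumerate}
Results (iii) and (iv) together cover every activation treated in~\cite{KL}. They do
not recover the exact conclusion of that paper, which has width one, one layer per
round, rational labels and no readout. That statement remains conditional.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation and states the results we cite.
Section~\ref{sec:nets} defines the networks, and Section~\ref{sec:compare} says what
it means for them to match WL. Section~\ref{sec:rec} proves~(i), and
Section~\ref{sec:const} proves (ii)--(v). Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Labelled graphs.}
Graphs $G=(V,E)$ are finite, non-empty, simple and undirected. They carry a labelling
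$\nu:V\to\R^s$, which is \emph{Boolean} if its values lie in $\{0,1\}^s$. We write
$n=|V|$, $N(v)$ for the set of neighbours of $v$, $d_v$ for its degree, and
$\mathbf{A}$ for the adjacency matrix. Multisets are written $\ldbl\cdots\rdbl$.

\paragraph{Weisfeiler-Lehman colours.}
Put $\wl^0_v:=\nu_v$ and
$\wl^{t+1}_v:=(\wl^t_v,\ldbl\wl^t_u\mid u\in N(v)\rdbl)$. We do not hash these
colours, so they can be compared across graphs. The \emph{$t$-round histogram} of $G$
is $\ldbl\wl^t_v\mid v\in V\rdbl$.

\paragraph{Power series.}
Let $R$ be an integral domain of characteristic zero. For $F\in R[[x]]$ we write
$[x^r]F$ for the coefficient of $x^r$, and $\ord F$ for the least $r$ with
$[x^r]F\neq0$. Power sums are a standard encoding of multisets~\cite{Zaheer}. We use
them in the following form.

\begin{lemma}\label{lem:power}
Let $z_1,\dots,z_J\in xR[[x]]$ be distinct and non-zero, where $J\ge1$. Let
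$m_1,\dots,m_J$ be non-zero integers and $p_k:=\sum_jm_jz_j^k$. Then
\[
\min_{k\ge1}\ord p_k\le\ord z_1+\sum_{j\ge2}\ord(z_1-z_j)<\infty .
\]
\end{lemma}
\begin{proof}
Write $Z\prod_{j\ge2}(Z-z_j)=\sum_{k=1}^Jc_kZ^k$ with $c_k\in R[[x]]$. Then
$\sum_kc_kp_k=m_1z_1\prod_{j\ge2}(z_1-z_j)$. Compare the orders of the two sides.
\end{proof}

\paragraph{Results from analysis and number theory.}
For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its
coefficients. A real number $\xi$ has \emph{finite type} if there is a constant $c$
with the following property: for all $\Lambda\ge2$ and all $P\in\Z[X]$ with
$\deg P\le\Lambda$ and $\|P\|\le e^\Lambda$, either $P(\xi)=0$ or
$|P(\xi)|\ge\exp(-\Lambda^c)$. Clearly $0$ has finite type. We cite four facts.
\begin{enumerate}[label=(F\arabic*)]
\item (Koenigs; see~\cite[Theorem 8.2]{Milnor}.) If $f$ is real analytic at $0$,
$f(0)=0$ and $\mu:=f'(0)\in(0,1)$, then there is a convergent real series
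$K(u)=u+O(u^2)$ with $f(K(u))=K(\mu u)$.
\item (Gabrielov~\cite{Gab}.) Let $f=(f_1,\dots,f_q)$ be a non-constant solution,
near $0$, of a system $f_i'=P_i(f)$ with polynomials $P_i$. There is a constant $c$
such that, for every $d\ge2$ and every polynomial $P$ of degree at most $d$, the
function $P(f)$ is identically zero or has order at most $d^c$ at $0$.
\item (P\'olya~\cite{Polya}.) If $g$ is entire and of positive order, then
$g\circ g$ has infinite order.
\item (See~\cite{NW}.) The numbers $e$ and $\pi$ have finite type.
\end{enumerate}
For sigmoid and tanh, (F3) and (F4) are not used and (F2) is trivial.

\section{Graph neural networks with rational weights}\label{sec:nets}

\subsection{Definition}
Fix an activation $\sigma:\R\to\R$. A \emph{layer} maps a matrix $\mathbf{L}$, with
one row per vertex, to
\begin{equation}\label{eq:layer}
\bar\sigma\bigl(\mathbf{L}\mathbf{W}_1+\mathbf{A}\mathbf{L}\mathbf{W}_2
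+\mathbf{J}\mathbf{L}\mathbf{W}_3+\mathbf{B}\bigr)\mathbf{W}_4 .
\end{equation}
Here $\mathbf{J}$ is the $n\times n$ all-ones matrix and all rows of $\mathbf{B}$
equal one bias vector. The columns inside $\bar\sigma$ are the \emph{units} of the
layer. The map $\bar\sigma$ applies $\sigma$ to a fixed set of units and leaves the
others, the \emph{linear units}, unchanged. The term with $\mathbf{J}$ is the
\emph{global readout}. \emph{All weights and biases are rational.}

A \emph{network} applies a rational affine map to each $\nu_v$ and then finitely many
layers. A \emph{recurrent network} applies such a map and then iterates one layer.
Some columns are designated as the output. A network is \emph{local} if it has no
readout, and \emph{plain} if it is local and has no linear units.

We consider two conditions on $\sigma$.
\begin{enumerate}[label=(A\arabic*)]
\item For some $a\in\Q$, the function $g(x):=\sigma(a+x)-\sigma(a)$ is analytic and
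not a polynomial near $0$. It belongs to an algebra $\Q[f_1,\dots,f_q]$ of functions
analytic at $0$ that is closed under differentiation. All values $f_i(0)$ lie in
$\Q[\xi]$ for one number $\xi$ of finite type.
\item For one choice of sign, $\sigma(\pm x)$ has a rational limit $\sigma_\infty$ as
$x\to\infty$, and $\tau(x):=\sigma(\pm x)-\sigma_\infty$ satisfies
$|\tau(x)|=\exp(-\Theta(x^\alpha))$ for some $\alpha>0$.
\end{enumerate}

\subsection{Examples}
\begin{example}[Standard activations]\label{ex:std}
Let $\mathrm{sg}(x)=1/(1+e^{-x})$ be the sigmoid, and let $\Phi$ be the standard
normal distribution function. The following activations satisfy (A1), and they
satisfy (A2) at $-\infty$ with an integer limit.
\begin{center}
\begin{tabular}{lllll}
activation & $a$ & generators & $\xi$ & $\alpha$\\ \hline
sigmoid, tanh & $0$ & $g$ & $0$ & $1$\\
softplus, $\log(1+e^x)$ & $0$ & $g,\ \mathrm{sg}$ & $0$ & $1$\\
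SiLU, $x\,\mathrm{sg}(x)$ & $0$ & $x,\ \mathrm{sg}$ & $0$ & $1$\\
Mish, $x\tanh\log(1+e^x)$ & $0$ & $x,\ e^x,\ ((1+e^x)^2+1)^{-1}$ & $0$ & $1$\\
ELU, $e^x-1$ for $x<0$ & $-1$ & $g,\ e^{x-1}$ & $1/e$ & $1$\\
GELU, $x\,\Phi(x)$ & $0$ & $x,\ \Phi,\ \Phi'$ & $(2\pi)^{-1/2}$ & $2$
\end{tabular}
\end{center}
The last two values of $\xi$ have finite type by (F4). For $1/e$, reverse the
polynomial. For $(2\pi)^{-1/2}$, use that $P(\xi)P(-\xi)$ is an integer polynomial in
$1/(2\pi)$.\hfill$\blacksquare$
\end{example}

\begin{example}[The activations of Kojelis and Lutz]\label{ex:KL}
The activations in~\cite{KL} have the form $P(e^x)/Q(e^x)$ with $P,Q\in\Q[X]$. They
are positive and strictly increasing for $x>0$, and $Q$ has no positive root. They
satisfy (A1) with generators $e^x$ and $1/Q(e^x)$. Those that are bounded as
$x\to\infty$ satisfy (A2). The others are asymptotic to $ce^{kx}$ with $c,k>0$, and
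Proposition~\ref{prop:growth} applies to them.\hfill$\blacksquare$
\end{example}

\subsection{Remarks on the model}
The matrix $\mathbf{W}_4$ can be merged into the next layer. So, up to affine input
and output maps, plain networks are those of~\cite{Morris,GMP,KL}. Readout is as
in~\cite{Barcelo}. A linear unit is a skip connection, and can also be replaced by
two ReLU units. For GELU, SiLU and softplus it can be replaced by two
$\sigma$-units, because $\sigma(x)-\sigma(-x)=x$.

As in~\cite{Amir,Bravo,KL}, networks are evaluated in exact real arithmetic. It is
the network that has a finite description. The differences between its outputs can
be extremely small, and we make no claim about floating-point evaluation.

\section{Comparing a network with WL on all graphs}\label{sec:compare}
In~\cite{GMP} the graph is fixed first and the network is chosen afterwards. We fix
the network first. Below, $G$ and $G'$ are labelled graphs, possibly equal, with
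vertices $v$ and $w$ respectively.

\begin{definition}
A network \emph{matches $T$ rounds} on $G$ and $G'$ if, for all $v$ and $w$, the
outputs at $v$ and $w$ are equal exactly when $\wl^T_v=\wl^T_w$. It does so \emph{at
graph level} if the sums of the outputs over $G$ and over $G'$ are equal exactly when
the $T$-round histograms are equal.\hfill$\blacksquare$
\end{definition}

\begin{definition}
A recurrent network \emph{matches WL in the limit} if the following holds for all
$G$, $G'$, $v$ and $w$. If $\wl^t_v=\wl^t_w$ for all $t$, then the outputs at $v$ and
$w$ are always equal. Otherwise they differ after every sufficiently large number of
iterations. The graph-level version uses sums and histograms.\hfill$\blacksquare$
\end{definition}

After $i$ local layers, the label of $v$ is a function of
$\wl^i_v$~\cite{Xu,Morris,GMP}. So for a local recurrent network only the separation
has to be proved.

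\section{The distinguishing power of a single recurrent layer}\label{sec:rec}
Each vertex holds numbers $\eta,\varepsilon,e_1,\dots,e_s,y$. Initially
$\eta=\varepsilon=1$, $(e_1,\dots,e_s)=\nu_v$ and $y=0$. Define
\[
z_v:=\varepsilon+\sum_{j=1}^se_{j,v}+\sum_{u\in N(v)}y_u,
\]
\[
\Psi(\eta,\varepsilon,z):=\tanh(\eta+\varepsilon+z)-\tanh(\eta+z)
-\tanh(\eta+\varepsilon)+\tanh\eta .
\]
One iteration performs the simultaneous updates
\begin{equation}\label{eq:rec}
\eta\leftarrow\tanh\eta,\qquad
\varepsilon\leftarrow\tanh(\varepsilon/2),\qquad
e_{j,v}\leftarrow\tanh(e_{j,v}/2^{j+1}),\qquad
y_v\leftarrow\Psi(\eta,\varepsilon,z_v).
\end{equation}
This is a plain layer with $s+5$ units, and its output is $y$. Since
$\tanh x=2\,\mathrm{sg}(2x)-2\,\mathrm{sg}(0)$, it is also a plain sigmoid layer with
$s+6$ units.

\begin{theorem}\label{thm:rec}
The recurrent network~\eqref{eq:rec} matches WL in the limit on all graphs with
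labels in $\R^s$, both for vertices and at graph level.
\end{theorem}

We write $\eta_i,\varepsilon_i,y_{i,v},z_{i,v}$ for the values after $i$ iterations.
The sequence $\eta_i$ tends to $0$ polynomially and $\varepsilon_i$ tends to $0$
exponentially. We expand $y_{i,v}$ in powers of $2^{-i}$, with coefficients that are
polynomials in $\eta_i,\eta_{i-1},\dots$. We then show that this expansion determines
the WL colours of $v$, and that its first non-zero term dominates. As the network is
local, we work in the disjoint union of $G$ and $G'$. Implied constants in this
section may depend on that labelled graph.

\subsection{An asymptotic expansion}
We start with the part of $z_v$ that involves no neighbours.

\begin{lemma}\label{lem:input}
There are convergent series $E,I_v\in\R[[x]]$ of order exactly $1$ such that, for
large $i$,
\[
\varepsilon_i=E(2^{-i})\quad\text{and}\quad
z_{i,v}=I_v(2^{-i})+\sum_{u\in N(v)}y_{i,u}.
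\]
Moreover, $I_v=I_w$ implies $\nu_v=\nu_w$.
\end{lemma}
\begin{proof}
For $j\ge1$, every real orbit of $r\mapsto\tanh(r/2^j)$ tends to $0$. Let $K_j$ be the
series that (F1) gives for this map. For each starting point $r$ there is then a
number $\kappa_j(r)$ such that the $i$-th iterate equals $K_j(\kappa_j(r)2^{-ij})$ for
large $i$. The map is injective and fixes $0$. Hence $\kappa_j$ is injective and
$\kappa_j(0)=0$. Take
\[
E:=K_1(\kappa_1(1)x),\qquad
I_v:=E+\sum_{j=1}^sK_{j+1}\bigl(\kappa_{j+1}(\nu_{v,j})\,x^{j+1}\bigr).
\]
If $j$ is the least index with $\nu_{v,j}\ne\nu_{w,j}$, then
$[x^{j+1}](I_v-I_w)\neq0$.
\end{proof}

Define polynomials $H_0:=X$ and $H_{k+1}:=(1-X^2)H_k'$. Then
$\tanh^{(k)}=H_k(\tanh)$ and $\deg H_k=k+1$. For small $\varepsilon$ and $z$,
\begin{equation}\label{eq:psi}
\Psi(\eta,\varepsilon,z)=\sum_{j,k\ge1}H_{j+k}(\tanh\eta)\,
\frac{\varepsilon^jz^k}{j!\,k!}.
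\end{equation}
The remainders of this series are uniform in $\eta\in\R$, because $\tanh$ is
holomorphic and bounded on the strip $|\mathrm{Im}\,x|\le1$.

Let $R:=\R[X_0,X_1,\dots]$, where $X_j$ will stand for $\eta_{i-j}$. For
$F\in R[[x]]$, let $F^*$ be the result of substituting $X_j\mapsto X_{j+1}$ and
$x\mapsto2x$. The map $F\mapsto F^*$ is injective, and $F^*$ does not contain $X_0$.
Consider the equations
\begin{equation}\label{eq:formal}
Z_v=I_v+\sum_{u\in N(v)}Y_u,\qquad
Y_v=\sum_{j,k\ge1}H_{j+k}(X_0)\,\frac{(E^*)^j(Z_v^*)^k}{j!\,k!}.
\end{equation}
Since $x$ divides $E^*$, the series $Z_v$ modulo $x^{r+1}$ determines $Y_v$ modulo
$x^{r+2}$. So~\eqref{eq:formal} has a unique solution in $xR[[x]]$. We have
$\ord Y_v\ge2$, so $\ord Z_v=1$ and in particular $Z_v\neq0$.

A sequence $(w_i)$ \emph{has expansion $F$ to order $r$} if, as $i\to\infty$,
\[
w_i=\sum_{l\le r}\bigl([x^l]F\bigr)(\eta_i,\eta_{i-1},\dots)\,2^{-il}
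+O(2^{-i(r+1)}).
\]
As $0<\eta_i\le1$, expansions can be added and multiplied. If $(w_i)$ has expansion
$F$, then $(w_{i-1})$ has expansion $F^*$ to the same order.

\begin{lemma}\label{lem:expansion}
The sequences $(z_{i,v})$ and $(y_{i,v})$ have expansions $Z_v$ and $Y_v$ to every
order.
\end{lemma}
\begin{proof}
As $\tanh$ is $1$-Lipschitz, $|\Psi(\eta,\varepsilon,z)|\le2|\varepsilon|$ for all real
arguments. Hence $y_{i,v}$ and $z_{i,v}$ are $O(2^{-i})$, which is the claim to
order~$0$.

Assume the claim to order $r$. We have
$y_{i,v}=\Psi(\eta_{i-1},\varepsilon_{i-1},z_{i-1,v})$ and $\tanh\eta_{i-1}=\eta_i$.
By~\eqref{eq:psi}, the sequence $y_{i,v}/\varepsilon_{i-1}$ has expansion $Y_v/E^*$ to
order $r$. Multiplying by $\varepsilon_{i-1}=E^*(2^{-i})$ gains one order. So
$(y_{i,v})$ has expansion $Y_v$ to order $r+1$. By Lemma~\ref{lem:input},
$(z_{i,v})$ then has expansion $Z_v$ to order $r+1$.
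\end{proof}

\subsection{The expansion determines the colours}
Call a family of integers $(m_v)$, indexed by the vertices, \emph{balanced} if
$\sum_{v:Z_v=Z}m_v=0$ for every series $Z$.

\begin{lemma}\label{lem:unbalanced}
If $(m_v)$ is balanced, then $\sum_vm_vY_v=0$. Otherwise some coefficient of
$\sum_vm_vY_v$ has positive degree in $X_0$.
\end{lemma}
\begin{proof}
Put $p_k:=\sum_vm_v(Z^*_v)^k$, so that
\[
\sum_vm_vY_v=\sum_{j,k\ge1}H_{j+k}(X_0)\frac{(E^*)^jp_k}{j!\,k!}.
\]
In the balanced case all $p_k$ vanish. Otherwise, grouping equal series and applying
Lemma~\ref{lem:power} shows that $\rho:=\min_k\ord p_k$ is finite. Only $j=1$
contributes to the coefficient of $x^{\rho+1}$, which is
\[
2E'(0)\sum_{k=1}^{\rho}\frac{H_{k+1}(X_0)}{k!}\,[x^\rho]p_k .
\]
The polynomials $[x^\rho]p_k$ do not contain $X_0$ and are not all zero. The
$H_{k+1}$ have distinct positive degrees. So this coefficient has positive degree in
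$X_0$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $Z_v=Z_w$, then $\wl^t_v=\wl^t_w$ for all $t$.
\end{lemma}
\begin{proof}
By~\eqref{eq:formal}, $\sum_{u\in N(v)}Y_u-\sum_{u\in N(w)}Y_u=I_w-I_v$. The right-hand
side does not contain $X_0$, so the combination on the left is balanced by
Lemma~\ref{lem:unbalanced}. Thus
$\ldbl Z_u\mid u\in N(v)\rdbl=\ldbl Z_u\mid u\in N(w)\rdbl$. Also $I_v=I_w$, and hence
$\nu_v=\nu_w$. The claim now follows by induction on $t$, for all such pairs at once.
\end{proof}

\subsection{From series to values}
We still have to show that substituting $\eta_{i-j}$ for $X_j$ loses nothing. Let
$t_j$ be the $j$-th iterate of $\tanh$, with $t_0(x)=x$.

\begin{lemma}\label{lem:iterates}
If $P$ is a polynomial and $P(t_0,\dots,t_J)=0$ near $0$, then $P=0$.
\end{lemma}
\begin{proof}
We use induction on $J$, the case $J=0$ being clear. The functions $t_0,\dots,t_J$ are
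holomorphic on an open subset of $\mathbb{C}$ with countable complement. Such a set is
connected, so the identity holds on all of it. The functions $t_1,\dots,t_J$ have
period $\pi\mathrm{i}$. Therefore
$P(x+k\pi\mathrm{i},t_1(x),\dots,t_J(x))=0$ for all $k\in\Z$ and all $x$ near $0$.
View $P$ as a polynomial in its first variable. Each of its coefficients $Q$ must then
satisfy $Q(t_1,\dots,t_J)=0$ near $0$. As $\tanh$ is invertible near $0$, this gives
$Q(t_0,\dots,t_{J-1})=0$, and so $Q=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Let $(m_v)$ be unbalanced. By Lemma~\ref{lem:unbalanced}, $\sum m_vY_v$ is non-zero.
Let $r$ be its order and $P(X_0,\dots,X_J)$ its coefficient of $x^r$. Put
$F:=P(t_J,\dots,t_0)$. Lemma~\ref{lem:expansion} gives
\[
\sum_vm_vy_{i,v}=2^{-ir}\bigl(F(\eta_{i-J})+O(2^{-i})\bigr).
\]
By Lemma~\ref{lem:iterates}, the analytic function $F$ is not identically zero. So
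$|F(x)|\ge c|x|^k$ near $0$, for some $c>0$ and $k\geq 0$. We have $\eta_i\to0$. We
also have $\eta_i\ge1/(i+1)$, because $\tanh x\ge x/(1+x)$ for $x\ge0$. Hence
$|F(\eta_{i-J})|\ge c(i+1)^{-k}$ for large $i$, and $\sum m_vy_{i,v}\neq0$ for all
large $i$.

If WL separates $v$ and $w$, then $Z_v\ne Z_w$ by Lemma~\ref{lem:complete}. So the
family that is $1$ at $v$, $-1$ at $w$ and $0$ elsewhere is unbalanced. If the
histograms of $G$ and $G'$ differ in some round, the same lemma shows that the family
that is $1$ on $G$ and $-1$ on $G'$ is unbalanced.
\end{proof}

\section{The distinguishing power of networks of bounded depth}\label{sec:const}
Theorem~\ref{thm:rec} does not say how many iterations are needed. We now fix the
number of WL rounds and bound the depth. Labels in this section are Boolean.

\begin{theorem}\label{thm:const}
Let $\sigma$ satisfy (A1), and let $s,T\ge1$.
\begin{enumerate}
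\item Suppose that $\sigma$ also satisfies (A2). Then there is a network that matches
$T$ rounds on any two graphs of equal size, and at graph level on any two graphs. It
has $O(T^2)$ layers of $O(s)$ units, and only $T$ layers use $\mathbf{A}$. Vertices in
graphs of different sizes receive different outputs. For the activations of
Example~\ref{ex:std} all weights are integers.
\item There are a plain recurrent network and a constant $C$ with the following
property. For all $\Delta$ and all $i\ge C\log(\Delta+2)$, the output after $i$
iterations matches $T$ rounds on any two graphs of maximum degree at most $\Delta$.
\end{enumerate}
\end{theorem}

Both parts follow from an explicit set of parameter values that behave like generic
ones, given in Section~\ref{sec:core}. Sections~\ref{sec:readout} and~\ref{sec:local}
show how a network can compute such values. Replacing generic points by numbers of
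widely different magnitudes is familiar from algebraic complexity, for instance from
the Witness Theorem in~\cite[Chapter~7]{BCSS}. Here our functions are iterated
transcendental ones, and the numbers may only be exponentially small in a polynomial
of $n$.

\subsection{Explicit generic parameters}\label{sec:core}
Let $g$ be as in (A1). In this subsection, $C$ and all implied constants depend only
on $\sigma$.

\begin{lemma}\label{lem:h}
For $h=g$ or for $h=g\circ g$, the derivatives $h',h'',\dots$ are linearly
independent over $\R$, and $h$ belongs to an algebra as in (A1).
\end{lemma}
\begin{proof}
Suppose that the derivatives of $g$ are dependent. Then $g$ solves a linear
differential equation with constant coefficients. As it is not a polynomial, it
extends to an entire function of order one. By (F3), $g\circ g$ has infinite order,
so it solves no such equation. The functions $f_i$ and $f_i\circ g$ generate an
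algebra that contains $g\circ g$ and is closed under differentiation. Their values at
$0$ are the $f_i(0)$, because $g(0)=0$.
\end{proof}

Fix such an $h$. We may assume that $f_1=h$ and that $f_i'=P_i(f)$ with
$P_i\in\Q[X_1,\dots,X_q]$. Encode the labels by
$\lambda_v:=1+\sum_j2^{j-1}\nu_{v,j}\in\{1,\dots,2^s\}$. For parameters
$\eta_0,\dots,\eta_T,\varepsilon$ define
\begin{equation}\label{eq:core}
z^{(0)}_v:=\varepsilon\lambda_v,\qquad
y^{(t)}_v:=h(\eta_t+z^{(t)}_v)-h(\eta_t),\qquad
z^{(t+1)}_v:=y^{(t)}_v+2\sum_{u\in N(v)}y^{(t)}_u .
\end{equation}
Up to a factor, the last step is the operator $\mathbf{A}+p\mathbf{I}$ of~\cite{GMP}
with $p=1/2$. The same choice is made in~\cite{KL}. By induction, $z^{(t)}_v$ and
$y^{(t)}_v$ depend only on the colour $c=\wl^t_v$, so we also write $z^{(t)}_c$ and
$y^{(t)}_c$.

For $x\neq0$ put $\sml{x}:=\log(1/|x|)$. We call the parameters \emph{$K$-steep} if
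they are non-zero reals with
\[
\sml{\eta_0}\ge K,\qquad
\sml{\eta_{t+1}}\ge K\sml{\eta_t}\quad(0\le t<T),\qquad
\sml{\varepsilon}\ge K\sml{\eta_T}.
\]

\begin{proposition}\label{prop:core}
There is a constant $\gamma$, depending only on $\sigma$, with the following property.
Let $M\ge\max(4,2^s,2\Delta+2)$. Let $c_1,\dots,c_J$, with $J\geq1$, be distinct
$T$-round colours that occur in graphs of maximum degree at most $\Delta$. Let
$m_1,\dots,m_J$ be non-zero integers with $\sum|m_j|\le M$. Then
\[
S:=\sum_jm_jy^{(T)}_{c_j}
\]
is non-zero whenever the parameters are $M^{\gamma(T+1)}$-steep.
\end{proposition}

Put $D:=M^{T+1}$. Note that $T\le D$ and $C^{T}=D^{O(1)}$. We regard $S$ as a power
series in $\varepsilon$ whose coefficients are convergent series in
$\eta_0,\dots,\eta_T$. The first step is to bound its order.

\begin{lemma}\label{lem:order}
$\ord S\le D$.
\end{lemma}
\begin{proof}
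We prove two statements about the $t$-round colours that occur at maximum degree at
most $\Delta$.
\begin{itemize}
\item[$(a_t)$] Every $z^{(t)}_c$, and every $z^{(t)}_c-z^{(t)}_{c'}$ with $c\ne c'$,
has order at most $M^t$.
\item[$(b_t)$] Every non-trivial integer combination of at most $M$ of the $y^{(t)}_c$
has order at most $M^{t+1}$.
\end{itemize}
Statement $(a_0)$ is clear, and $(b_T)$ gives the lemma.

Assume $(a_t)$. For a combination $\sum_cm_cy^{(t)}_c$ put
$p_k:=\sum_cm_c(z^{(t)}_c)^k$. By Lemma~\ref{lem:power},
$\rho:=\min_k\ord p_k\le M\cdot M^t$. Taylor's formula gives
\[
[\varepsilon^\rho]\sum_cm_cy^{(t)}_c
=\sum_{k=1}^\rho\frac{h^{(k)}(\eta_t)}{k!}\,[\varepsilon^\rho]p_k .
\]
The functions $[\varepsilon^\rho]p_k$ are not all zero and do not depend on $\eta_t$.
By Lemma~\ref{lem:h} the sum is non-zero, which proves $(b_t)$.

Assume $(b_t)$. Each $z^{(t+1)}_c$ is an integer combination of at most $\Delta+1$ of
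the series $y^{(t)}_{c'}$. Exactly one coefficient is odd, namely that of the vertex's
own colour. So the coefficient vector is non-zero and determines $c$. As
$2\Delta+2\le M$, statement $(a_{t+1})$ follows.
\end{proof}

Next we locate a leading monomial in all the variables. List them as
$(x_1,\dots,x_p):=(\varepsilon,\eta_T,\dots,\eta_0)$, with $p=T+2$, and put $F_0:=S$.
Let $k_i$ be the order of $F_{i-1}$ in $x_i$, and let $F_i(x_{i+1},\dots,x_p)$ be the
coefficient of $x_i^{k_i}$ in $F_{i-1}$. Then $F_p$ is a non-zero constant.

\begin{lemma}\label{lem:size}
We have $k_i\le D^{O(1)}$ for all $i$, and $|F_p|\ge\exp(-D^{O(1)})$.
\end{lemma}
\begin{proof}
Let $\partial:=\sum_iP_i\,\partial/\partial X_i$, and let $m$ be a common denominator
of the $P_i$. Applying $\partial$ to a polynomial of degree $d$ raises the degree by
$O(1)$. It multiplies the norm by at most $O(d)$ and the denominator by at most $m$.
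Hence $h^{(k)}/k!=Q_k(f)$, where $Q_k:=\partial^kX_1/k!$ satisfies
\[
\deg Q_k\le Ck,\qquad \|Q_k\|\le C^k,\qquad m^kk!\,Q_k\in\Z[X].
\]

\emph{The coefficient $F_1$.} Let $r:=k_1$, so $r\le D$ by Lemma~\ref{lem:order}. Take
one block of variables $X^{(t)}$ for each $t\le T$, and run~\eqref{eq:core} formally
with
\[
y^{(t)}_v=\sum_{k\ge1}Q_k(X^{(t)})\,(z^{(t)}_v)^k .
\]
This gives a polynomial $P$ with $F_1=P(f(\eta_0),\dots,f(\eta_T))$. None of the series
involved has a constant term. So, by induction on $t$, the coefficient of
$\varepsilon^l$ in each of them is an integer combination of products of factors
$Q_k(X^{(t')})$, in which the indices $k$ of each block sum to at most $l$. Thus $P$
has degree at most $Cr$ in each block, and $(m^rr!)^{T+1}P$ has integer coefficients.

To bound $\|P\|$, suppose that the norms of the coefficients of every $z^{(t)}_v$ are
majorised by $b\varepsilon/(1-b\varepsilon)$. This holds for $t=0$ with $b=M$. The
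norms for $y^{(t)}_v$ are then majorised by $Cb\varepsilon/(1-(1+C)b\varepsilon)$. So
the assumption holds for $z^{(t+1)}_v$, and for $S$ when $t=T$, with $M(1+C)b$ in place
of $b$. It follows that $\|P\|\le(D^{O(1)})^r$.

\emph{The exponents.} Let $U$ be the real vector space of functions $Q(f)$ with
$\deg Q\le CD$. By (F2), its non-zero elements have order at most $D^{O(1)}$. The
function $F_1$ is a sum of products of elements of $U$, with one factor per variable.
Taking a coefficient preserves this form, so every $F_{i}$ with $i\ge1$ has it. For
$i\ge2$, fix real values of $x_{i+1},\dots,x_p$ at which $F_{i-1}$ is a non-zero
function of $x_i$. This function lies in $U$, and its order is at least $k_i$. Hence
$k_i\le D^{O(1)}$.

\emph{The constant.} To obtain $F_p$ from $P$, apply $\partial$ in the appropriate
blocks $k_2+\dots+k_p$ times, substitute $f(0)$ in each block, and divide by
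$k_2!\cdots k_p!$. The bounds above show that $F_p=Q(\xi)/m'$ with $Q\in\Z[X]$ and a
positive integer $m'$, where $\deg Q$, $\log\|Q\|$ and $\log m'$ are at most
$D^{O(1)}$. Since $F_p\ne0$ and $\xi$ has finite type, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Choose $r_0\in(0,1]$ and $C\ge1$ such that $h$ is holomorphic and $C$-Lipschitz on a
neighbourhood of the disc $|x|\le2r_0$. Put $B:=M(CM)^{T+1}/r_0=D^{O(1)}$. On the
polydisc $|x_1|,\dots,|x_p|\le1/B$, induction gives
$|z^{(t)}_c|\le M(CM)^t|\varepsilon|\le r_0$. So $S$ is holomorphic there, with
$|S|\le1$. By Lemma~\ref{lem:size} there is a $\Lambda=D^{O(1)}$ with
\[
\Lambda\ge1+\max_ik_i,\qquad
e^\Lambda\ge4B^{1+k_1+\dots+k_p},\qquad
|F_p|\ge e^{-\Lambda}.
\]
Choose $\gamma$ such that $D^\gamma\ge2\Lambda$, and let $x$ be a $D^\gamma$-steep
point. Put $u_i:=\sml{x_i}$ and $u_{p+1}:=1$. Then $u_i\ge2\Lambda u_{i+1}$ for all
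$i\le p$, and in particular $B|x_i|\le1/2$.

By Cauchy's inequalities, the coefficient of $x_i^j$ in $F_{i-1}$ is at most
$B^{k_1+\dots+k_{i-1}+j}$ in absolute value on the polydisc. Summing over $j>k_i$ gives
\begin{equation}\label{eq:tail}
|F_{i-1}(x)-x_i^{k_i}F_i(x)|\le\tfrac12e^\Lambda|x_i|^{k_i+1}
\le\tfrac12|x_i|^{k_i}e^{-\Lambda u_{i+1}} .
\end{equation}
We claim that $|F_i(x)|\ge e^{-\Lambda u_{i+1}}$ for $i=p,\dots,0$. This holds for
$i=p$. If it holds for $i\geq1$, then by~\eqref{eq:tail}
\[
|F_{i-1}(x)|\ge\tfrac12e^{-k_iu_i-\Lambda u_{i+1}}\ge e^{-(k_i+1)u_i}
\ge e^{-\Lambda u_i}.
\]
Thus $S=F_0(x)\ne0$.
\end{proof}

\subsection{Networks with readout}\label{sec:readout}
\begin{proof}[Proof of Theorem~\ref{thm:const}, part 1]
Put $M:=2^{s+1}n$ and $K:=M^{\gamma(T+1)}$. If a column holds the same number $N$ at
every vertex, then one linear unit with readout replaces it by $MN$. We call such a
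column a \emph{counter}. For an integer $\kappa$ put
\[
N_t:=M^{\kappa(T+1)(t+1)},\qquad
\eta_t:=\tau(N_t)\quad(0\le t\le T),\qquad
\theta:=\tau(N_{T+1}).
\]
By (A2), if $\kappa$ is large enough in terms of $\sigma$ alone, then
$\eta_0,\dots,\eta_T,\theta$ are $2K$-steep.

The network cannot multiply $\theta$ by $\lambda_v$, but it does not have to. Since $g$
is not affine, there is a $b\in\Q$ such that $\sigma'(a+b)$ exists and differs from
$\sigma'(a)$. For $\beta\in\{0,1\}$ put
\[
\omega(\beta):=\sigma(a+b\beta+\theta)-\sigma(a+b\beta)-\sigma(a+\theta)+\sigma(a).
\]
Then $\omega(0)=0$, and we \emph{define} $\varepsilon:=\omega(1)$. It follows that
\[
\omega(1)+\sum_j2^{j-1}\omega(\nu_{v,j})=\varepsilon\lambda_v=z^{(0)}_v .
\]
Moreover, $\varepsilon/\theta\to\sigma'(a+b)-\sigma'(a)\neq0$ as $\theta\to0$. For large
$\kappa$ we therefore have $\varepsilon\ne0$ and $\sml\varepsilon\ge\sml\theta/2$. So
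$\eta_0,\dots,\eta_T,\varepsilon$ are $K$-steep.

The network first runs a counter from $1$ to $N_{T+1}$ and computes $\theta$ and
$z^{(0)}$. It then resets the counter to $1$. For $t=0,\dots,T$, it advances the
counter by $\kappa(T+1)$ layers to $N_t$. In $O(1)$ further layers it computes
$\eta_t$, $y^{(t)}$ and, if $t<T$, $z^{(t+1)}$. Linear units carry the values that are
still needed. The output at $v$ is $(n,y^{(T)}_v)$. This takes $O(T^2)$ layers of
$O(s)$ units.

The first coordinate separates graphs of different sizes, also after summing. Graphs
of the same size use the same parameters, so equal colours give equal outputs. For
the converse, apply Proposition~\ref{prop:core} to $y^{(T)}_v-y^{(T)}_w$, or to the
difference of the two sums. In the second case $\sum|m_j|\le2n\le M$. In
Example~\ref{ex:std} we can take $b=1$, or $b=-1$ for ELU, and then all weights are
integers.
\end{proof}

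\subsection{Networks without readout}\label{sec:local}
The readout served only to give all vertices the same small numbers. Iteration can
do this too.

\begin{proof}[Proof of Theorem~\ref{thm:const}, part 2]
As $g$ is not a polynomial, there are integers $2\le\mu_0<\dots<\mu_{T+1}$ with
$g^{(\mu_t)}(0)\ne0$. For $\mu=\mu_t$ put
\[
\chi_t(x):=\sum_{j=0}^{\mu}(-1)^{\mu-j}\binom{\mu}{j}g(jx)
=g^{(\mu)}(0)\,x^\mu+O(x^{\mu+1}).
\]
A plain layer computes $\chi_t$, and $\sml{\chi_t(x)}=\mu_t\sml x+O(1)$ for small
$x\neq0$. Fix a sufficiently small rational $x_0>0$. Then the $i$-th iterate $x_{t,i}$
of $\chi_t$ at $x_0$ is non-zero, and $\sml{x_{t,i}}=\Theta(\mu_t^i)$.

The network has one column holding $x_{t,i}$ for each $t\le T+1$. It has $s$ further
columns that start at $x_0\nu_{v,j}$ and are updated by $\chi_{T+1}$. Since
$\chi_{T+1}(0)=0$, they hold $x_{T+1,i}\,\nu_{v,j}$. So $x_{T+1,i}\lambda_v$ is a fixed
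linear combination of columns, and we use it as $z^{(0)}_v$. Finally there are columns
$y^{(0)},\dots,y^{(T)}$. In every iteration, $y^{(t)}$ is recomputed
by~\eqref{eq:core} from the current contents of the previous stage, with
$\eta_t=x_{t,i}$. If $h=g\circ g$, each stage has two intermediate columns and takes
two iterations.

After $i\ge2T+2$ iterations, the column $y^{(T)}$ holds the value given
by~\eqref{eq:core} for $\eta_t=x_{t,i_t}$ and $\varepsilon=x_{T+1,i_{T+1}}$. Here the
indices satisfy $0\le i-i_t\le2T+2$ and do not depend on the graph. These parameters
are $\Omega(\delta^i)$-steep, where $\delta:=\min(2,\min_t\mu_{t+1}/\mu_t)>1$. With
$M:=\max(4,2^s,2\Delta+2)$, Proposition~\ref{prop:core} applies as soon as
$i\ge C\log(\Delta+2)$, for a constant $C$ that depends on $\sigma$, $s$ and $T$.
\end{proof}

\begin{remark}
A local recurrent ReLU network is exponentially slower. After $i$ iterations at
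maximum degree $\Delta\geq 2$, its values have a common denominator $2^{O(i)}$ and
absolute value $\Delta^{O(i)}$. So there are only $\Delta^{O(i)}$ possible outputs.
Every subset of $\{1,\dots,\Delta\}$ occurs as the set of degrees of the neighbours of
a vertex, so there are at least $2^\Delta$ two-round colours. Matching two rounds
therefore needs $i=\Omega(\Delta/\log\Delta)$.
\end{remark}

If $\sigma$ grows exponentially, then constant depth and locality can be had together.
We use the positional encoding of multisets from~\cite{Xu}, but let each vertex choose
the base from the degrees of its neighbours.

\begin{proposition}\label{prop:growth}
Suppose that, for some $r>0$ and all large $x$, $\sigma$ is positive and increasing and
$\sigma(x+r)\ge2\sigma(x)$. Then for all $s$ and $T$ there is a local network with
integer weights and $2T+3$ layers such that, in all graphs, vertices with different
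$T$-round colours receive outputs at distance at least $1$.
\end{proposition}
\begin{proof}
For a large integer $k$, the function $\psi(x):=\sigma(kx)$ satisfies $\psi(x)\ge6x$
and $\psi(x')\ge2^{\lfloor x'-x\rfloor}\psi(x)$ whenever $x'\ge x\ge1$. Put
$\phi:=\psi\circ\psi$. If $z\ge1$ and $z'\ge z+1$, then $\psi(z')-\psi(z)\ge6z$, and
hence
\begin{equation}\label{eq:ratio}
\phi(z')\ge6z\,\phi(z).
\end{equation}
Two linear layers compute $z^{(0)}_v:=\lambda_v+2^s\sum_{u\in N(v)}d_u$. Put
$z^{(t+1)}_v:=\phi(z^{(t)}_v)+2\sum_{u\in N(v)}\phi(z^{(t)}_u)$. The output $z^{(T)}$
takes $2T+3$ layers. Values never decrease with $t$, so
$z^{(t)}_u\ge\max(1,d_w)$ whenever $u\in N(w)\cup\{w\}$.

We show by induction on $t$ that, for any two vertices $v$ and $w$ of any graphs,
either $|z^{(t)}_v-z^{(t)}_w|\ge1$, or both the values and the $t$-round colours agree.
This is clear for $t=0$. Write $z^{(t+1)}_v$ and $z^{(t+1)}_w$ as integer combinations
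of the numbers $\phi(z)$, where $z$ ranges over the values of round $t$.

If the coefficients agree, then by parity $v$ and $w$ have the same own value and the
same multiset of neighbouring values. So their new values and their colours agree.
Otherwise let $z$ be the largest value whose coefficients differ, and assume that its
coefficient is larger at $v$. The terms of $z^{(t+1)}_w$ that come from values below
$z$ have total weight at most $2d_w+1$. By~\eqref{eq:ratio}, each of them is at most
$\phi(z)/(6\max(1,d_w))$. Hence $z^{(t+1)}_v-z^{(t+1)}_w\ge\phi(z)/2\ge1$.
\end{proof}

This is consistent with the partial converse in~\cite{KL}. That result concerns graph
level, exactly one layer per round, and directed graphs with auxiliary vertices.
Proposition~\ref{prop:growth} uses that edges are undirected. The proofs of
Theorems~\ref{thm:rec} and~\ref{thm:const} do not, and they apply unchanged to directed
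graphs.

\subsection{Analyticity alone is not enough}
With real weights, every non-polynomial analytic activation matches WL at constant
depth~\cite{Amir,Bravo}. We finish by showing that rational weights need some further
hypothesis. The counting step is a simple case of the argument in~\cite{KB}.

\begin{proposition}\label{prop:neg}
There is a non-polynomial entire function $\sigma$, real on $\R$, with the following
property. Every network with activation $\sigma$ gives the same output to two vertices
that have different two-round colours and lie in unlabelled trees of equal size.
\end{proposition}
\begin{proof}
First let the activation be a polynomial over $\Q$. On $n$-vertex graphs, a fixed
network then computes rationals with a fixed denominator and absolute value $n^{O(1)}$.
So it has $n^{O(1)}$ possible outputs. Every partition of $n-1$ is the multiset of
degrees of the neighbours of the root in an $n$-vertex tree of depth at most two. The
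number of partitions grows faster than any polynomial. For large $n$, two roots with
different colours therefore collide.

Now enumerate all networks, with the activation left open, as
$\mathcal N_1,\mathcal N_2,\dots$. Put $\sigma_1(x):=x$. Given $\sigma_j\in\Q[x]$,
choose a collision for $\mathcal N_j$ with activation $\sigma_j$. Let $A_j\subset\Q$ be
the finite set of all arguments of the activation in the first $j$ collisions. Put
\[
\sigma_{j+1}(x):=\sigma_j(x)+c_j\,x^{1+\deg\sigma_j}\prod_{r\in A_j}(x-r),
\]
where the rational $c_j\neq0$ is so small that the added term has absolute value at
most $2^{-j}$ on the disc $|x|\le j$. The limit $\sigma$ is entire and has infinitely
many non-zero Taylor coefficients. It agrees with $\sigma_j$ on $A_j$, so every chosen
collision persists.
\end{proof}

\section{Conclusions}\label{sec:concl}
A single finitely described sigmoid or tanh network can have the distinguishing power
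of WL on all graphs, and this can be proved without transcendence theory. If the number
of iterations is free, one small plain layer suffices. If the number of WL rounds is
fixed, constant depth suffices with a readout and linear units, and logarithmic depth
suffices without them. These depth bounds hold for the other standard smooth
activations in Example~\ref{ex:std} as well.

Two questions remain. The first is whether plain sigmoid networks of constant depth can
be shown to match WL unconditionally. Our proof needs all vertices of a neighbourhood
to share the same small parameters, and we see no way to arrange this locally at
constant depth. The second is whether the $O(T^2)$ layers in Theorem~\ref{thm:const}
can be reduced to $O(T)$.

\end{document}
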